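# Minimum-norm interpolation, minimax rates and adaptivity: beyond the Hilbert case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the function of smallest norm that fits noisy data exactly can converge at the minimax rate, when both the dimension and the norm stay fixed as the sample grows. Known rate-optimal interpolation rules adjust a bandwidth or a kernel to the sample size, while standard Sobolev norms lead to inconsistency. We show that no separable reproducing kernel Hilbert norm can succeed: for every kernel and every design, the risk fails to be $O((\log n)^{-a})$ for any $a>1$. We then show that a classical non-Hilbert norm does. On the $d$-dimensional torus, the interpolant of smallest Besov norm $B^{d/2}_{2,1}$ attains the minimax rate $n^{-2s/(2s+d)}$ for all smoothness indices $s>0$ at once, with no logarithmic loss and no tuning parameter.

## 1. Introduction and motivation

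### 1.1. Minimum-norm interpolation

Let $(X_i,Y_i)_{i\le n}$ be independent copies of a pair $(X,Y)$ with $Y=f^*(X)+\varepsilon$ and $\mathbb E[\varepsilon\mid X]=0$. Given a normed space of continuous functions, the *minimum-norm interpolant* is

$$\hat f\in\operatorname{argmin}\{\|f\|:\ f(X_i)=Y_i,\ i=1,\dots,n\}.\tag{1.1}$$

It is a standard model of an overparametrized predictor trained to zero error, with the norm playing the role of the inductive bias. One speaks of *benign overfitting* if $\hat f$ converges to $f^*$ in $L^2$ although it reproduces all the noise.

In dimension $d$, the best possible squared $L^2$ error for targets of smoothness $s$ is of order $n^{-2s/(2s+d)}$ [19, 21]. Our question is whether (1.1) can achieve this rate for a single norm, chosen once and for all.

### 1.2. Interpolation with a fixed norm

In fixed dimension the known results are largely negative. Inconsistency has been proved for the Laplace kernel [17], for ranges of Sobolev spaces $H^s$ [8, 12] and $W^{k,p}$ [13], and for translation-invariant kernels on grids [5]. Li, Zhang and Lin [15] exclude polynomial rates for kernels satisfying eigenvalue and embedding assumptions. With independent sub-Gaussian features, a fixed spectrum such as $i^{-1}\log^{-2}(i+1)$ does give consistency, but only at a logarithmic rate [3].

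Non-Hilbert norms have mostly been studied in linear models whose dimension grows with $n$. There the $\ell^1$ interpolant converges logarithmically [22], and $\ell^p$ interpolants can reach polynomial rates when $p$ and the dimension are suitably matched [11]. See [1, 4, 14] for other norms and designs.

### 1.3. Interpolation at the minimax rate

Exact fitting is not in itself an obstacle to optimality. Belkin, Rakhlin and Tsybakov [6] obtain minimax rates with singular Nadaraya–Watson kernels and a tuned bandwidth. Chhor, Sigalla and Tsybakov [10] extend this to higher smoothness and make it adaptive by aggregation. These estimators are not of the form (1.1).

The closest work is that of Haas, Holzmüller, von Luxburg and Steinwart [12]. They add a narrow spike to a smooth kernel and obtain the minimax rate up to a factor $\log^2 n$. The height and width of the spike are tuned with $n$, and the height acts as a ridge parameter. They suggest that harmless interpolation in fixed dimension calls for unusual norms. To our knowledge, no fixed norm was known to give even a polynomial rate for noisy data and random design in fixed dimension.

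### 1.4. Contributions: beyond Hilbert norms

We answer the question in two parts.

- **No fixed kernel works.** For any separable reproducing kernel Hilbert space (RKHS) that can interpolate the data, the risks $r_n$ of (1.1) satisfy $\sum_n r_n/n=\infty$. This needs no assumption on eigenvalues, eigenfunctions or the input space, and it holds even for a truncated loss.
- **A fixed Besov norm works for every smoothness.** On the circle the norm is $\sum_{j\ge0}2^{j/2}\|f_j\|_{L^2}$, where $f_j$ is the $j$-th dyadic block of the Fourier series of $f$. Its interpolant satisfies an oracle inequality with remainder of order $(\log n)/n$. It is minimax optimal over Hölder and bounded Sobolev classes of every order, without knowledge of the order, the radius or the noise level.

## 2. Setting

Let $(\mathcal X,\nu_0)$ be a probability space and $\|\cdot\|_2$ the norm of $L^2(\nu_0)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix, $f(\mathbf x)=(f(X_i))_{i\le n}$ and $\mathbf y=(Y_i)_{i\le n}$.

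(1) **Noise($\sigma,\tau$).** For some $\sigma,\tau>0$, almost surely,
$$\mathbb E[\varepsilon\mid X]=0,\qquad \mathbb E[\varepsilon^2\mid X]\ge\sigma^2,\qquad \mathbb E\big[e^{\varepsilon^2/(\tau\sigma)^2}\mid X\big]\le2 .$$
This allows heteroscedastic noise. It holds for $\mathcal N(0,\sigma^2)$ with $\tau=2$.

(2) **Design($\rho$).** The law $\nu$ of $X$ has a density with respect to $\nu_0$ with values in $[1/\rho,\rho]$. In particular, errors in $L^2(\nu)$ and $L^2(\nu_0)$ are equivalent.

(3) **Blocks($\Gamma$).** We are given an orthonormal system $\{e_{j,l}:j\ge0,\ 1\le l\le D_j\}$ in $L^2(\nu_0)$ such that
$$\sum_{l=1}^{D_j}e_{j,l}(x)^2=D_j\quad\text{for all }x,\qquad 2\le D_{j+1}/D_j\le\Gamma .$$
Let $W_j$ be the span of the $j$-th block, $V_J=W_0\oplus\dots\oplus W_J$ and $N_J=\dim V_J$. Then $N_J\le2D_J$ and $N_{J+1}\le(1+\Gamma)N_J$.

Our main example is *the torus*. Here $\mathcal X=\mathbb R^d/\mathbb Z^d$, $\nu_0$ is Lebesgue measure, and $V_J$ consists of the real trigonometric polynomials with frequencies $|\omega|_\infty<2^J$. Then $D_j=(2^{j+1}-1)^d-(2^j-1)^d$, and the assumption holds with $\Gamma=4^d$. Suitably grouped spherical harmonics and Haar functions are further examples.

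(4) **Norm.** For $f=\sum_jf_j$ with $f_j\in W_j$, put
$$\|f\|_B=\sum_{j\ge0}\sqrt{D_j}\,\|f_j\|_2 .\tag{2.1}$$
Since $\|f_j\|_\infty\le\sqrt{D_j}\|f_j\|_2$, the series for $f$ converges uniformly whenever (2.1) is finite. On the torus, (2.1) is a Littlewood–Paley norm of $B^{d/2}_{2,1}$. It is also the group lasso norm with its customary weights [23].

(5) **Estimator.** We denote by $\hat f$ any measurable estimator with
$$\hat f(\mathbf x)=\mathbf y,\qquad \|\hat f\|_B\le\inf\{\|f\|_B:f(\mathbf x)=\mathbf y\}+\sigma/\sqrt n .\tag{2.2}$$
Every exact minimizer qualifies. The tolerance only enlarges the set of estimators covered.

Finally, let $\Phi_j(x)=D_j^{-1/2}(e_{j,l}(x))_{l\le D_j}$, which is a unit vector, and $k_j(x,x')=\langle\Phi_j(x),\Phi_j(x')\rangle$. The Gram matrix $K_j=(k_j(X_i,X_l))_{i,l\le n}$ has unit diagonal, and we set $E_j=K_j-I$. For a summable real sequence $\eta$ we write $k_\eta=\sum_j\eta_jk_j$, and define $K_\eta$ and $E_\eta$ in the same way.

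## 3. Main results

The first theorem uses only the noise assumption.

**Theorem 3.1 (Lower rate for Hilbert norms).** *Let $\nu$ be any distribution and $k$ a measurable kernel with separable RKHS. Suppose that the Gram matrix of $X_1,\dots,X_n$ is almost surely invertible for each $n$, and assume **Noise($\sigma,\tau$)**. Let $\hat f^k_n$ be the interpolant of minimal RKHS norm, and*
$$r_n=\mathbb E\min\big\{\sigma^2,\ (\hat f^k_n(X)-f^*(X))^2\big\}.$$
*Then $\sum_ir_{n_i}=\infty$ for every increasing sequence $(n_i)$ with $\sup_in_{i+1}/n_i<\infty$. In particular $\sum_nr_n/n=\infty$, and $r_n$ is not $O((\log n)^{-a})$ for any $a>1$.*

Invertibility says that arbitrary labels can be interpolated. Separability holds for every continuous kernel on a separable metric space.

**Theorem 3.2 (Upper rate).** *Assume **Noise($\sigma,\tau$)**, **Design($\rho$)** and **Blocks($\Gamma$)**, and fix $\gamma\in(0,1)$. There are $C$ and $n_0$, depending only on $\gamma,\tau,\rho,\Gamma$, with the following property. Let $n\ge n_0$, and let $J\ge0$ and $g\in V_J$ be deterministic and such that*
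$$m:=N_J+\frac{n\|f^*-g\|_2^2}{\sigma^2}+\Big(1+\frac{\|f^*-g\|_\infty^2}{\sigma^2}\Big)\log n\ \le\ n^{1-\gamma}.$$
*Then, with probability at least $1-n^{-4}$, every $\hat f$ satisfying (2.2) obeys*
$$\|\hat f-f^*\|_2^2\le C\Big(\|f^*-g\|_2^2+\frac{\sigma^2N_J}{n}+\big(\sigma^2+\|f^*-g\|_\infty^2\big)\frac{\log n}{n}\Big).\tag{3.1}$$

The embedding of $B^{d/2}_{2,1}$ into the continuous functions is not compact, so the existence of an exact minimizer needs an argument.

**Proposition 3.3 (Existence).** *On the torus, under **Design($\rho$)**, the infimum in (2.2) is almost surely attained by a trigonometric polynomial.*

Let $P_J$ be the orthogonal projection onto $V_J$.

**Corollary 3.4 (Minimax rates).** *On the torus, assume **Noise($\sigma,\tau$)** and **Design($\rho$)**.*

*(i) Let $s,R,M>0$. For all large $n$, uniformly over the $f^*$ with $\|f^*\|_\infty\le M$ and $\|f^*-P_Jf^*\|_2\le R2^{-sJ}$ for every $J$,*
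$$\mathbb E\|\hat f-f^*\|_2^2\le C_{s,d,\rho,\tau}\,R^2\Big(\frac{\sigma^2}{R^2n}\Big)^{\frac{2s}{2s+d}} .$$

*(ii) Enumerate the trigonometric basis block by block as $(e_i)_{i\ge1}$. Let $(\mu_i)$ be positive, nonincreasing and summable, with $\inf_i\mu_{2i}/\mu_i>0$. For $r,R>0$ set*
$$\mathcal F(t)=\#\{i:\mu_i\ge t\},\qquad \lambda_n=\max\{t>0:R^2t^{2r+1}\le\sigma^2\mathcal F(t)/n\}.$$
*For all large $n$, uniformly over $f^*=\sum_i\mu_i^{r+1/2}c_ie_i$ with $\sum_ic_i^2\le R^2$,*
$$\mathbb E\|\hat f-f^*\|_2^2\le C_{r,d,\rho,\tau}\,R^2\lambda_n^{2r+1}.$$

**Remark.** Both rates are minimax optimal for uniform design and Gaussian noise. The class in (i) contains a Hölder ball of order $s$, for which $n^{-2s/(2s+d)}$ is a lower rate [19]. The class in (ii) is a source condition for the kernel $\sum_i\mu_ie_i\otimes e_i$, whose spectrum may be irregular. Blanchard and Mücke [7, Theorem 3.1] show that $R\lambda_n^{r+1/2}$ is a minimax lower rate for its $L^2$ error. In the corollary, the threshold on $n$ may depend on all parameters, but the constants depend only on those displayed.

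## 4. Discussion

**Mechanism.** For very large $j$ we have $K_j\approx I$, so level $j$ can fit any residual vector at a cost close to its Euclidean length. Informally, (2.2) therefore resembles the minimization of $\|g\|_B+|\mathbf y-g(\mathbf x)|$. This is a group square-root lasso [9], and dyadic block shrinkage is a classical route to adaptivity [21, Chapter 3].

This picture does not explain why the noise goes to fine levels. To first order all levels have the same price, including those with $D_j\approx n$, whose wide spikes would produce an error of constant order. The proof rests on a second-order effect: overlaps between spikes raise the squared norm by an amount comparable to $n$ times their squared $L^2$ norm.

As in [14], we control all interpolants of small norm simultaneously. The Gaussian comparison inequalities used there are not available for Fourier features, and we use an explicit dual vector instead.

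**Fixed and learned kernels.** By the standard variational form of group norms [2, 16], minimizing (2.1) is multiple kernel learning over the convex hull of the $k_j$. Equivalently,
$$\|f\|_B=\min\Big\{\tfrac12\sum_j(u_j^2+|w_j|^2):\ f=\sum_ju_j\langle w_j,\Phi_j(\cdot)\rangle\Big\}.$$
In this two-layer model, the interpolant with the smallest Euclidean parameter norm is minimax optimal. If the outer weights $u_j$ are frozen at any square-summable values that permit interpolation, Theorem 3.1 excludes every polynomial rate.

**Range of applications.** We use the exact weights in (2.1), and make no claim for equivalent norms. The condition $m\le n^{1-\gamma}$ covers every positive smoothness, but not targets without a polynomial approximation rate. The noise variance must be bounded below, and the constant in (3.1) is large. Finally, Theorem 3.1 restricts the rate and does not exclude consistency, in agreement with the logarithmic rates of [3].

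## 5. Proofs

By homogeneity we take $\sigma=1$, except in the proof of Corollary 3.4. We put $\beta=\gamma/2$. The letters $C,c$ denote positive constants depending only on $\gamma,\tau,\rho,\Gamma$, which may change between occurrences. From Lemma 5.2 to the end of the proof of Theorem 3.2, $n$ exceeds a threshold with the same dependence. We write $\boldsymbol\varepsilon$ for the noise vector and $\Pi_L$ for the orthogonal projection of $\mathbb R^n$ onto $\{f(\mathbf x):f\in V_L\}$.

### 5.1. Preliminaries

We use three concentration inequalities.

**(T1)** *Matrix Chernoff* [20, Theorem 1.1]. Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most 1, with $\mu_-I\preceq\mathbb ES\preceq\mu_+I$. For $u\ge\mu_+$,
$$\mathbb P(\|S\|\ge u)\le De^{-\mu_+}(e\mu_+/u)^u,\qquad \mathbb P(\lambda_{\min}(S)\le\mu_-/2)\le De^{-\mu_-/8}.$$

**(T2)** *Hanson–Wright* [18, Theorem 1.1], applied conditionally on the design. If the matrix $G$ depends only on the design, then with probability at least $1-2e^{-t}$,
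$$\big|\boldsymbol\varepsilon^\top G\boldsymbol\varepsilon-\mathbb E[\boldsymbol\varepsilon^\top G\boldsymbol\varepsilon\mid\mathbf x]\big|\le C(\|G\|_F\sqrt t+\|G\|t).$$
Apply this to $G^\top G$, noting that $\|G^\top G\|_F\le\|G\|\|G\|_F$ and that the noise variances lie in $[1,C]$. With the same probability,
$$\tfrac12\|G\|_F^2-C\|G\|^2t\le|G\boldsymbol\varepsilon|^2\le C(\|G\|_F^2+\|G\|^2t).\tag{5.1}$$

**(T3)** Let $U_1,\dots,U_n\in[0,1]$ be adapted to a filtration, with conditional expectations denoted by $\mathbb E_l$. Put $\bar U=\sum_l\mathbb E_{l-1}U_l$. Each of the inequalities
$$\sum_lU_l\le2\bar U+t,\qquad \sum_lU_l\ge\bar U/2-t$$
fails with probability at most $e^{-t}$. Indeed, $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$. Hence $\exp(\sum_lU_l-2\bar U)$ and $\exp(\bar U/2-\sum_lU_l)$ have mean at most 1.

The block assumption gives, for every $x$,
$$\int k_\eta(x,x')^2\,d\nu_0(x')=\sum_j\eta_j^2/D_j .\tag{5.2}$$
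In particular $\mathbb E\|E_j\|_F^2\le\rho n^2/D_j$, so that
$$\mathbb P\big(\|E_j\|_F>nD_j^{-1/4}\big)\le\rho D_j^{-1/2}.\tag{5.3}$$
By the Borel–Cantelli lemma, $K_j\to I$ almost surely as $j\to\infty$. We work on this event throughout.

**Lemma 5.1.**

1. *Let $0<\|h\|_B<\infty$, $a_j=\sqrt{D_j}\|h_j\|_2$ and $\eta_j=a_j/\|h\|_B$. Then $|h(\mathbf x)|\le\sum_ja_j\|K_j\|^{1/2}$, and for every $\alpha\in\mathbb R^n$,*
$$\|h\|_B^2\ge2\langle\alpha,h(\mathbf x)\rangle-\alpha^\top K_\eta\alpha .\tag{5.4}$$
2. *For every $\xi\in\mathbb R^n$ and all large $j$, there is $h^{(j)}\in W_j$ with $h^{(j)}(\mathbf x)=\xi$, such that $\|h^{(j)}\|_B\to|\xi|$ and $\|h^{(j)}\|_2\to0$.*

*Proof.* We can write $h_j=\langle w_j,\Phi_j\rangle$ with $|w_j|=a_j$. Therefore $\langle\alpha,h_j(\mathbf x)\rangle\le a_j(\alpha^\top K_j\alpha)^{1/2}$, which gives the first bound. Jensen's inequality then yields $\langle\alpha,h(\mathbf x)\rangle\le\|h\|_B(\alpha^\top K_\eta\alpha)^{1/2}$, and (5.4) follows.

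For point 2, take $h^{(j)}=\sum_i(K_j^{-1}\xi)_ik_j(X_i,\cdot)$. It satisfies $\|h^{(j)}\|_B^2=D_j\|h^{(j)}\|_2^2=\xi^\top K_j^{-1}\xi$. ∎

Set $C_0=\max(e^2\rho,16/\beta)$ and
$$\kappa_j=\begin{cases}C_0\,(n/D_j+\log n)&\text{if }D_j\le n^{1+\beta},\\ C_0&\text{otherwise.}\end{cases}$$

**Lemma 5.2 (Design).** *With probability at least $1-Cn^{-7}$:*

1. *$\|K_j\|\le\kappa_j$, and hence $\|E_j\|\le\kappa_j$, for all $j$;*
2. *$\|E_j\|_F\le n^{-2}$ whenever $D_j>n^{14}$;*
3. *$\frac{n}{2\rho}\|f\|_2^2\le|f(\mathbf x)|^2\le2\rho n\|f\|_2^2$ for all $f\in V_L$ with $N_L\le n^{1-\beta}$.*

*Proof.* We have $\|K_j\|=\|\sum_i\Phi_j(X_i)\Phi_j(X_i)^\top\|$, so (T1) applies with $\mu_+=\rho n/D_j$ and $u=\kappa_j$. If $D_j>n^{1+\beta}$, then $n/D_j\le D_j^{-\beta/2}$, and the failure probability is at most $D_j^{1-\beta C_0/2}\le D_j^{-7}$. For each of the $O(\log n)$ other levels it is at most $n^2e^{-\kappa_j}\le n^{-14}$. Summing proves point 1.

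Point 2 follows by summing (5.3).

For point 3, take the largest admissible $L$, and let $e(x)$ be the vector of basis functions of $V_L$, so that $|e(x)|^2=N_L$. Apply (T1) to $\sum_ie(X_i)e(X_i)^\top/N_L$, with $\mu_\pm=\rho^{\pm1}n/N_L$ and $u=2\mu_+$. The failure probability is at most $2ne^{-cn^\beta}$. ∎

We measure a sequence $\eta$ by two deterministic norms,
$$\kappa(\eta)=\sum_j|\eta_j|\kappa_j,\qquad \psi(\eta)=n\Big(\sum_j\eta_j^2/D_j\Big)^{1/2}.$$
The first bounds $\|E_\eta\|$. The second is the typical size of $\|E_\eta\|_F$.

**Lemma 5.3 (Overlaps).** *There is an event $\mathcal A$ of probability at least $1-Cn^{-5}$, contained in the event of Lemma 5.2, with the following property. Fix a finitely supported real sequence $\eta$, a level $L$ and $t\ge1$, and write $\kappa=\kappa(\eta)$, $\psi=\psi(\eta)$. On $\mathcal A$, outside an event of probability at most $Ce^{-t}$,*
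$$\psi\le C_1\big(|E_\eta\boldsymbol\varepsilon|+\kappa\sqrt t\big)\tag{5.5}$$
*for a constant $C_1\ge1$, and*
$$|E_\eta\boldsymbol\varepsilon|\le C(\psi+\kappa\sqrt t),\qquad |\boldsymbol\varepsilon^\top E_\eta\boldsymbol\varepsilon|\le C\sqrt t\,(\psi+\kappa\sqrt t),\qquad |\Pi_LE_\eta\boldsymbol\varepsilon|\le C\kappa(\sqrt{N_L}+\sqrt t).\tag{5.6}$$

*Proof.* Let $\Omega_l$ be the event that, for every $j$, the leading $l\times l$ submatrix of $K_j$ has norm at most $\kappa_j$. It depends only on $X_1,\dots,X_l$ and contains the event of Lemma 5.2. The variable
$$Z=n\sum_{l\le n}\mathbb P(\Omega_l^c\mid X_1,\dots,X_{l-1})$$
has mean at most $Cn^{-5}$. Let $\mathcal A$ be the intersection of $\{Z\le1\}$ with the event of Lemma 5.2. It does not depend on $\eta$.

Assume $\eta\neq0$, and write $\|E_\eta\|_F^2=2\sum_lS_l$ with $S_l=\sum_{i<l}k_\eta(X_i,X_l)^2$. By (5.2),
$$\frac{\psi^2}{4\rho}\le\sum_l\mathbb E_{l-1}S_l\le\frac{\rho\psi^2}{2}.$$
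We always have $S_l\le n\kappa^2$, because $|k_j|\le1\le\kappa_j$. On $\Omega_l$ we have $S_l\le\kappa^2$, because $S_l$ is the squared length of part of a row of a matrix of norm at most $\kappa$. Thus $U_l=S_l\mathbf 1_{\Omega_l}/\kappa^2$ lies in $[0,1]$, and
$$0\le\sum_l\mathbb E_{l-1}(S_l/\kappa^2-U_l)\le Z .$$
By (T3), on $\mathcal A$ and outside an event of probability at most $2e^{-t}$,
$$\frac{\psi^2}{4\rho}-3\kappa^2t\le\|E_\eta\|_F^2\le2\rho\psi^2+2\kappa^2t .$$

On $\mathcal A$ we also have $\|E_\eta\|\le\kappa$. Now (5.1) with $G=E_\eta$ gives (5.5) and the first bound in (5.6). The second follows from (T2), since $E_\eta$ has zero diagonal and so the quadratic form is centered. The third is (5.1) with $G=\Pi_LE_\eta$, for which $\|G\|_F^2\le N_L\kappa^2$. ∎

Only $O(\log n)$ levels matter, so these bounds can be made uniform at little cost.

**Lemma 5.4 (Uniform bounds).** *With probability at least $1-Cn^{-5}$, the conclusions of Lemma 5.2 hold together with the following. For every probability vector $\eta=(\eta_j)_{j\ge0}$ and every $L$ with $\log n\le N_L\le n$:*

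- *(a) $\psi(\eta)\le C\big(|E_\eta\boldsymbol\varepsilon|+\kappa(\eta)\sqrt{\log n}\big)$;*
- *(b) $|\boldsymbol\varepsilon^\top E_\eta\boldsymbol\varepsilon|\le C\big(\psi(\eta)\sqrt{\log n}+\kappa(\eta)\log n\big)$;*
- *(c) $|\Pi_LE_\eta\boldsymbol\varepsilon|\le C\kappa(\eta)\sqrt{N_L}$;*
- *(d) $|\Pi_L\boldsymbol\varepsilon|\le C\sqrt{N_L}$ and $\sqrt n/2\le|\boldsymbol\varepsilon|\le C\sqrt n$.*

*Proof.* There are $O(\log n)$ values of $L$, so (d) follows from (5.1) with $G=\Pi_L$ and $G=I$.

Consider first all real sequences supported on $\{j:D_j\le n^{14}\}$. They form a space of dimension $\ell\le1+14\log_2n$. For any norm on this space and any $\delta\le1$, each subset of the unit ball contains a $\delta$-net of itself with at most $(3/\delta)^\ell$ points. Moreover, the supremum of a seminorm over the unit ball is at most twice its maximum over a $\frac12$-net of the ball.

Let $\|\eta\|_*=\psi(\eta)+\kappa(\eta)\sqrt{\log n}$. Apply (5.6) with $t=C\log n$ on $\frac12$-nets of the unit balls of $\|\cdot\|_*$ and of $\kappa(\cdot)$. A union bound gives (b) and (c) on the whole space. It also gives $|E_\eta\boldsymbol\varepsilon|\le C_2\|\eta\|_*$ for a constant $C_2\ge1$.

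For (a), put $\delta=1/(8C_1C_2)$. Choose $C_3\ge1$ such that $t=C_3\log n$ satisfies $(3/\delta)^\ell e^{-t}\le n^{-5}$, and set
$$\mathcal T=\Big\{\eta:\ \|\eta\|_*=1,\ \ \kappa(\eta)\sqrt{\log n}\le\frac{1}{4C_1\sqrt{C_3}}\Big\}.$$
On $\mathcal T$ we have $\psi\ge\frac12$ and $C_1\kappa\sqrt t\le\frac14$. By (5.5) and a union bound, $|E_\eta\boldsymbol\varepsilon|\ge1/(4C_1)$ on a $\delta$-net of $\mathcal T$ for $\|\cdot\|_*$. Hence, on all of $\mathcal T$,
$$|E_\eta\boldsymbol\varepsilon|\ge\frac1{4C_1}-C_2\delta=\frac1{8C_1}\ge\frac{\psi(\eta)}{8C_1}.$$
If $\|\eta\|_*=1$ and $\eta\notin\mathcal T$, then $\psi(\eta)\le1\le C\kappa(\eta)\sqrt{\log n}$. This proves (a) by homogeneity.

Finally, split a probability vector as $\eta=\eta'+\eta''$, where $\eta''$ carries the levels with $D_j>n^{14}$. Then $\|E_{\eta''}\|_F\le n^{-2}$ and $\psi(\eta'')\le n^{-6}$. Passing from $\eta'$ to $\eta$ therefore changes $\psi$ and each noise term in (a)–(c) by at most $C$. This is absorbed, since $\kappa(\eta)\ge\max(1,\kappa(\eta'))$. ∎

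### 5.2. Proof of the upper rate

The central step is deterministic. Work on the event of Lemma 5.4. Let $g\in V_J$ and $b=(f^*-g)(\mathbf x)$ satisfy
$$N_J\ge\log n,\qquad |b|^2\le N_J .\tag{5.7}$$
Put $\xi=\mathbf y-g(\mathbf x)=\boldsymbol\varepsilon+b$, and consider the convex set
$$\mathcal C=\big\{h:\ h(\mathbf x)=\xi,\ \ \|g+h\|_B\le\|g\|_B+|\xi|+n^{-1/2}\big\}.$$
By point 2 of Lemma 5.1, the infimum in (2.2) is at most $\|g\|_B+|\xi|$. Thus $\hat f-g\in\mathcal C$. By the same lemma, $\mathcal C$ contains functions of arbitrarily small $L^2$ norm.

**Proposition 5.5.** *There is a constant $C_*\ge1$ with the following property. Let $h\in\mathcal C$, $H=\sqrt n\|h\|_2$ and $H_j=\sqrt n\|h_j\|_2$. If $L\ge J$ and*
$$\sqrt{N_L}\le H\le n^{(1-\beta)/2}/\log^2n,\tag{5.8}$$
*then*
$$H\le C_*\Big(\sqrt{N_L}+\sum_{i\ge1}2^{-i/2}H_{L+i}\Big).\tag{5.9}$$

*Proof.* Write $h=h^-+h^+$, where $h^-$ collects the levels $j\le L$. Set
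$$a_j=\sqrt{D_j/n}\,H_j,\qquad A=\|h^+\|_B=\sum_{j>L}a_j,\qquad v=h^-(\mathbf x)-b .$$
Then $h^+(\mathbf x)=\boldsymbol\varepsilon-v$. By point 3 of Lemma 5.2, together with (5.7) and (5.8), we have $|h^-(\mathbf x)|\le CH$ and $|v|\le CH$.

*Step 1: the size of $A$.* Since $g\in V_L$,
$$\|g+h\|_B=\|g+h^-\|_B+A\ge\|g\|_B-\|h^-\|_B+A .$$
The Cauchy–Schwarz inequality gives $\|h^-\|_B\le\sqrt{N_L}H/\sqrt n$. As $h\in\mathcal C$, it follows that $A\le|\xi|+2\sqrt{N_L}H/\sqrt n$. Using $|\xi|\le C\sqrt n$ and $\sqrt{N_L}H\le n$, we obtain
$$A^2\le|\xi|^2+C\sqrt{N_L}\,H,\qquad A\le C\sqrt n .\tag{5.10}$$

In the other direction, point 1 of Lemma 5.1 gives
$$\frac{\sqrt n}{2}-CH\le|h^+(\mathbf x)|\le\sum_{j>L}a_j\sqrt{\kappa_j}\le CA+C\sum_{j:\,D_j\le n^{1+\beta}}H_j\Big(1+\sqrt{\frac{D_j\log n}{n}}\Big).$$
By Cauchy–Schwarz, the last sum is at most $CHn^{\beta/2}\sqrt{\log n}$. By (5.8), both this quantity and $H$ are at most $C\sqrt n/\log n$. Therefore $A\ge c\sqrt n$.

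Define the probability vector $\eta_j=\mathbf 1_{\{j>L\}}a_j/A$. Abbreviate $E=E_\eta$, $K=I+E$ and $\kappa=\kappa(\eta)\ge1$. Since $\psi(\eta)=n\|h^+\|_2/A$, we have
$$c\sqrt n\,\|h^+\|_2\le\psi(\eta)\le CH .\tag{5.11}$$

*Step 2: a dual vector.* Let $z=v+E\boldsymbol\varepsilon$, so that $h^+(\mathbf x)=K\boldsymbol\varepsilon-z$. Apply (5.4) to $h^+$ with $\alpha=\boldsymbol\varepsilon-z/\kappa$. Expanding, and using $\|K\|\le\kappa$,
$$\begin{aligned}A^2&\ge\boldsymbol\varepsilon^\top K\boldsymbol\varepsilon-2\langle\boldsymbol\varepsilon,z\rangle+\frac{2|z|^2}{\kappa}-\frac{z^\top Kz}{\kappa^2}\\&\ge|\boldsymbol\varepsilon|^2-\boldsymbol\varepsilon^\top E\boldsymbol\varepsilon-2\langle\boldsymbol\varepsilon,v\rangle+\frac{|z|^2}{\kappa}.\end{aligned}$$
Compare this with (5.10). The terms $|\boldsymbol\varepsilon|^2$ and $2\langle\boldsymbol\varepsilon,b\rangle$ cancel exactly, leaving
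$$\frac{|z|^2}{\kappa}\le|b|^2+2\langle\boldsymbol\varepsilon,h^-(\mathbf x)\rangle+\boldsymbol\varepsilon^\top E\boldsymbol\varepsilon+C\sqrt{N_L}\,H .$$
By Lemma 5.4(d), $\langle\boldsymbol\varepsilon,h^-(\mathbf x)\rangle\le|\Pi_L\boldsymbol\varepsilon|\,|h^-(\mathbf x)|\le C\sqrt{N_L}H$. By Lemma 5.4(b), (5.11) and $\log n\le N_L$, we have $\boldsymbol\varepsilon^\top E\boldsymbol\varepsilon\le C(\sqrt{N_L}H+\kappa N_L)$. With $\theta=\kappa\sqrt{N_L}$, we conclude that
$$|z|^2\le C(\theta H+\theta^2).\tag{5.12}$$

*Step 3: $z$ controls $H$.* Since $(I-\Pi_L)h^-(\mathbf x)=0$,
$$E\boldsymbol\varepsilon=(I-\Pi_L)(z+b)+\Pi_LE\boldsymbol\varepsilon .$$
Lemma 5.4(c) thus gives $|E\boldsymbol\varepsilon|\le|z|+C\theta$. By Lemma 5.4(a) and (5.11),
$$\sqrt n\,\|h^+\|_2\le C(|z|+\theta).$$
Next, $h^-(\mathbf x)=z+b-E\boldsymbol\varepsilon$, so point 3 of Lemma 5.2 gives the same bound for $\sqrt n\|h^-\|_2$. Together with (5.12), this shows $H\le C(\sqrt{\theta H}+\theta)$, and hence $H\le C\theta$.

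*Step 4: the size of $\theta$.* From $A\ge c\sqrt n$ and the definition of $\kappa_j$,
$$\kappa\le C_0+\frac Cn\sum_{j>L,\ D_j\le n^{1+\beta}}\sqrt{D_j}\,H_j\Big(\frac n{D_j}+\log n\Big)\le C\Big(1+\sum_{j>L}\frac{H_j}{\sqrt{D_j}}+Hn^{(\beta-1)/2}\log n\Big).$$
Multiply by $\sqrt{N_L}$, and use $N_L/D_{L+i}\le2^{1-i}$ and (5.8). This yields
$$H\le C\theta\le C\Big(\sqrt{N_L}+\sum_{i\ge1}2^{-i/2}H_{L+i}+\frac{H}{\log n}\Big).$$
For large $n$, the last term is absorbed into the left-hand side. ∎

*Proof of Theorem 3.2.* By (T3), with probability at least $1-n^{-5}$,
$$|b|^2\le2\rho n\|f^*-g\|_2^2+5\|f^*-g\|_\infty^2\log n\le5\rho m .$$
Increase $J$ to the smallest index with $N_J\ge5\rho m$. Then $g\in V_J$, condition (5.7) holds, and $N_J\le5\rho(1+\Gamma)m$. For large $n$, this event and that of Lemma 5.4 hold together with probability at least $1-n^{-4}$.

Set $T=\lceil36C_*^2\rceil$ and $\bar H=3C_*\sqrt{N_{J+T}}$. Then $\bar H^2\le Cm\le Cn^{1-2\beta}$. For large $n$, the value $H=\bar H$ therefore satisfies (5.8) for all $L\le J+T$.

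Suppose that $\sqrt n\|\hat f-g\|_2\ge\bar H$. The set $\mathcal C$ is convex and contains functions of arbitrarily small $L^2$ norm, so it contains some $h$ with $H=\bar H$. Average (5.9) over $L=J,\dots,J+T-1$. For each $i$, Cauchy–Schwarz gives $\sum_LH_{L+i}\le\sqrt T\,\bar H$. Since $\sum_{i\ge1}2^{-i/2}<3$, we get
$$\bar H\le C_*\sqrt{N_{J+T}}+\frac{3C_*}{\sqrt T}\,\bar H\le\frac{\bar H}3+\frac{\bar H}2,$$
a contradiction. Hence $\|\hat f-g\|_2^2\le Cm/n$, and (3.1) follows from the triangle inequality. ∎

*Proof of Proposition 3.3.* We first show that $I\in\mathcal K:=\operatorname{conv}\{K_j:j\ge0\}$ almost surely.

The matrix $\Delta_J=\sum_{j\le J}D_jE_j$ has zero diagonal. Its $(i,l)$ entry for $i\ne l$ is the Dirichlet kernel
$$\prod_{a=1}^d\frac{\sin((2^{J+1}-1)\pi t_a)}{\sin(\pi t_a)},\qquad t=X_i-X_l \bmod 1 .$$
For different $J$, the products of the numerators are orthogonal in $L^2((0,1)^d)$, and they are bounded by 1. Their average over $J<T$ has squared norm at most $1/T$, so it tends to zero almost everywhere along $T=1,4,9,\dots$. Each $t$ has a density. Therefore $T^{-1}\sum_{J<T}\Delta_J\to0$ almost surely along this sequence.

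If $0\notin\operatorname{conv}\{E_j\}$, proper separation in finite dimension gives a linear functional $\Lambda$ with $\Lambda(E_j)\ge0$ for all $j$ and $\Lambda(E_j)>0$ for some $j$. Then $\Lambda(\Delta_J)$ is nonnegative, nondecreasing and eventually positive, so its averages cannot tend to zero. This proves $I\in\mathcal K$. Since $K_j\to I$, the set $\mathcal K$ is the convex hull of the compact set $\{K_j\}\cup\{I\}$, and so it is compact.

We may assume $\mathbf y\ne0$. The function
$$q(K)=\sup_\alpha\big(2\langle\alpha,\mathbf y\rangle-\alpha^\top K\alpha\big)$$
is lower semicontinuous and finite at $I$. It attains its minimum over $\mathcal K$ at some $K_\eta$, where $\eta$ is a finitely supported probability vector. Finiteness of $q(K_\eta)$ means that $\mathbf y=K_\eta\alpha$ for some $\alpha$, and then $q(K_\eta)=\alpha^\top K_\eta\alpha$.

The trigonometric polynomial $f=\sum_i\alpha_ik_\eta(X_i,\cdot)$ interpolates the data, and
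$$\|f\|_B=\sum_j\eta_j(\alpha^\top K_j\alpha)^{1/2}\le q(K_\eta)^{1/2}.$$
By (5.4) and the closedness of $\mathcal K$, every interpolant has squared norm at least $\min_{\mathcal K}q$. So $f$ is a minimizer. ∎

*Proof of Corollary 3.4.* Suppose $\|f^*\|_\infty\le M$. Given $J$, let $g\in V_{J+1}$ be the tensor-product de la Vallée Poussin mean of $f^*$. Its Fourier multipliers lie in $[0,1]$ and equal 1 on $V_J$, and its kernel has $L^1$ norm at most $3^d$. Thus
$$\|f^*-g\|_2\le\|f^*-P_Jf^*\|_2,\qquad \|f^*-g\|_\infty\le(1+3^d)M .$$
Almost surely $\|\hat f\|_2\le\|\hat f\|_B\le|\mathbf y|+\sigma$. By Cauchy–Schwarz, the exceptional event of Theorem 3.2 contributes at most $C(\sigma^2+M^2)/n$ to the risk. Whenever $m\le n^{1-\gamma}$, we obtain
$$\mathbb E\|\hat f-f^*\|_2^2\le C\Big(\|f^*-P_Jf^*\|_2^2+\frac{\sigma^2N_J}{n}+(\sigma^2+M^2)\frac{\log n}n\Big).\tag{5.13}$$

For (i), take the smallest $J$ with $2^{J(2s+d)}\ge R^2n/\sigma^2$. Then $m=O(n^{d/(2s+d)})$, so $\gamma=s/(2s+d)$ is admissible for large $n$. The first two terms of (5.13) have the stated size, and the third is of lower order.

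For (ii), the class is bounded by $M=R(2\sum_i\mu_i^{2r+1})^{1/2}$. Since $\mathcal F(t)\le t^{-1}\sum_i\mu_i$, we have $\lambda_n=O(n^{-1/(2r+2)})$. Take the smallest $J$ with $N_J\ge\mathcal F(2\lambda_n)$. Then $\|f^*-P_Jf^*\|_2^2\le R^2(2\lambda_n)^{2r+1}$. By maximality of $\lambda_n$, for large $n$,
$$\frac{\sigma^2N_J}n\le\frac{C\sigma^2\mathcal F(2\lambda_n)}n\le CR^2(2\lambda_n)^{2r+1}.$$
Hence $m=O(\sqrt n)$, and $\gamma=1/3$ is admissible. The condition on $\mu_{2i}/\mu_i$ bounds $\mu_i$ below by a multiple of a negative power of $i$. So $\mathcal F(2\lambda_n)$ grows at least like a positive power of $n$, and the third term of (5.13) is again of lower order. ∎

### 5.3. Proof of the lower rate

Let $X_0\sim\nu$ be independent of the sample, and write $\hat f_n^k(X_0)=\sum_{l=1}^nw^{(n)}_lY_l$. Let $s_n>0$ be the RKHS distance from $k(X_0,\cdot)$ to the span of $k(X_1,\cdot),\dots,k(X_n,\cdot)$. The next result shows that $s_n$ can only decrease slowly while the weights are small.

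**Proposition 5.6.** *For $1\le n'<n$,*
$$\mathbb E\Big[1-\frac{s_n^2}{s_{n'}^2}\Big]\le2\,\frac{n+1}{n'+1}\,\mathbb E\min\{1,|w^{(n)}|^2\}.$$

*Proof.* Let $Q$ be the inverse of the Gram matrix of $X_0,\dots,X_n$. Block inversion gives $s_n^2=1/Q_{00}$ and $w_l^{(n)}=-Q_{0l}/Q_{00}$. By exchangeability, each
$$v_i=\sum_{l\ne i}Q_{il}^2/Q_{ii}^2$$
has the law of $|w^{(n)}|^2$.

Let $u_i$ be the $i$-th column of $Q^{1/2}$, normalized to unit length. Let $S=\{i:v_i\le1\}$, let $U$ be the matrix with columns $(u_i)_{i\in S}$, and put $G=U^\top U$. Since
$$\langle u_i,u_l\rangle^2=\frac{Q_{il}^2}{Q_{ii}Q_{ll}}\le\frac12\Big(\frac{Q_{il}^2}{Q_{ii}^2}+\frac{Q_{il}^2}{Q_{ll}^2}\Big),$$
we have $\|G-I\|_F^2\le\sum_{i\in S}v_i$.

The columns $(o_i)_{i\in S}$ of $UG^{-1/2}$ are orthonormal, and
$$\sum_{i\in S}|u_i-o_i|^2=\|G^{1/2}-I\|_F^2\le\|G-I\|_F^2 .$$
Setting $o_i=0$ for $i\notin S$, we get
$$\sum_{i=0}^n|u_i-o_i|^2\le\sum_{i=0}^n\min\{1,v_i\}.\tag{5.14}$$

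Let $P$ be the orthogonal projection onto the span of $\{u_l:l>n'\}$. For $l>n'$ we have $1-|Po_l|^2\le|u_l-o_l|^2$. Indeed, both sides equal 1 if $o_l=0$, and otherwise the left side is the squared distance from $o_l$ to a subspace containing $u_l$. Since $\sum_i|Po_i|^2\le\operatorname{tr}P=n-n'$, it follows that
$$\sum_{i\le n'}|Po_i|^2\le\sum_{l>n'}|u_l-o_l|^2 .$$
Combining this with $|Pu_i|^2\le2|Po_i|^2+2|u_i-o_i|^2$ and (5.14) gives
$$\sum_{i=0}^{n'}|Pu_i|^2\le2\sum_{i=0}^n\min\{1,v_i\}.\tag{5.15}$$

The inverse Gram matrix of $X_0,\dots,X_{n'}$ is the Schur complement in $Q$ of the block indexed by $\{l>n'\}$. Its $(0,0)$ entry is $1/s_{n'}^2=Q_{00}(1-|Pu_0|^2)$. Thus $|Pu_0|^2=1-s_n^2/s_{n'}^2$. The terms on the left of (5.15) are identically distributed, and taking expectations proves the claim. ∎

*Proof of Theorem 3.1.* The RKHS is separable, so $k(X_0,\cdot)$ lies almost surely in the support of its own law. It is then approached arbitrarily closely by the independent copies $k(X_l,\cdot)$, and $s_n\to0$ almost surely.

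The factors $s_{n_{i+1}}^2/s_{n_i}^2$ lie in $(0,1]$ and their infinite product is zero. Hence $\sum_i(1-s_{n_{i+1}}^2/s_{n_i}^2)=\infty$ almost surely. As the ratios $n_{i+1}/n_i$ are bounded, Proposition 5.6 gives
$$\sum_i\mathbb E\min\{1,|w^{(n_i)}|^2\}=\infty .$$

Conditionally on $X_0,\dots,X_n$, the error is $\zeta=\zeta_0+\sum_lw_l^{(n)}\varepsilon_l$ with $\zeta_0$ deterministic. The noise assumption gives, conditionally,
$$\mathbb E\zeta^2\ge\zeta_0^2+|w^{(n)}|^2,\qquad \mathbb E\zeta^4\le C\big(\zeta_0^2+|w^{(n)}|^2\big)^2 .$$
By the Paley–Zygmund inequality, $\zeta^2\ge|w^{(n)}|^2/2$ with conditional probability at least $c$. So $r_n\ge c\,\mathbb E\min\{1,|w^{(n)}|^2\}$, which proves $\sum_ir_{n_i}=\infty$.

Finally, let $n_i$ minimize $r_n$ over $2^i\le n<2^{i+1}$. Then $n_{i+1}/n_i\le4$, and $\sum_nr_n/n\ge\frac12\sum_ir_{n_i}=\infty$. This is incompatible with $r_n=O((\log n)^{-a})$ for $a>1$. ∎
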